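# Diagonalizing the Graph p-Laplacian: Orthonormal Wavelets, Energy Behavior and Non-Linear Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear propagation on graphs is understood through one fact: an orthonormal basis diagonalizes the Dirichlet energy. The p-Dirichlet energy, which drives p-Laplacian regularized networks such as pL-UFG, has lacked such a basis. This paper proves that one exists up to polylogarithmic factors. For every connected graph on $N$ nodes with polynomially bounded weights and every $1\le p\le\infty$, we construct an orthonormal basis in which $\|\nabla F\|_p$ is a weighted $\ell_p$ norm of the coefficients of $F$, up to a factor $(\log N)^{O(1)}$. The factor is independent of $p$ and of the number of channels, and no geometric assumption is made on the graph. Some power of $\log N$ is necessary. The same basis diagonalizes every $L^r$ norm, so it determines all variational eigenvalues of the p-Laplacian. Finally, we show that the p-Laplacian implicit layer and the associated non-linear diffusion both agree with explicit coefficient thresholding, to any fixed accuracy, outside a set of times of logarithmic measure $O(\log\log N)$. This identifies which part of an input is over-smoothed, and when.

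## 1 Introduction

Many graph neural networks (GNNs) propagate features by decreasing a Dirichlet energy, either along a gradient flow or through an implicit layer [7, 28]. For the quadratic energy, the spectral theorem explains their behavior. Each Laplacian eigenvector evolves separately, filters are diagonal, and over-smoothing occurs at times that can be read from the eigenvalues.

To preserve sharp variation between neighbors, Fu, Zhao and Bian [9] replaced the quadratic energy by the p-Dirichlet form. Shao et al. [21] combined this regularizer with graph framelets in the model pL-UFG. Shi et al. [23] then studied its convergence, its interaction with the framelet frequency bands, and its relation to non-linear diffusion. Their questions about frequency meet a basic obstacle: the bands belong to the linear Laplacian, while the energy does not. Non-linear eigenvectors do not remove the obstacle. As the survey [6] emphasizes, they are not orthogonal, and a linear combination of low-frequency eigenvectors need not have low frequency.

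We show that a linear and orthogonal frequency decomposition nevertheless exists on every graph. The contributions are the following.

- We prove an approximate spectral theorem for the p-Dirichlet form (Theorem 1). There is an orthonormal basis $(\psi_k)$ such that every signal $F=\sum_k\widehat F_k\psi_k$ satisfies
$$\|\nabla F\|_p\ \asymp\ \Big(\sum_k\|\nabla\psi_k\|_p^p\,|\widehat F_k|^p\Big)^{1/p}$$
up to polylogarithmic factors. This includes total variation ($p=1$) and the Lipschitz seminorm ($p=\infty$). To our knowledge, no such basis was known on general graphs for any $p\ne2$.
- We deduce that bounded diagonal filters nearly preserve upper bounds on the p-energy, and that one chain of linear subspaces realizes the whole variational spectrum of the p-Laplacian up to polylogarithmic factors (Corollary 1).
- We prove that the exact implicit layer and the exact non-linear diffusion behave like hard thresholding in this basis (Theorem 2). This gives a two-sided description of over-smoothing for every input (Corollary 2).

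Section 2 fixes notation and reviews earlier work. Sections 3.1–3.5 construct the basis. Section 3.6 treats energy behavior, and Section 3.7 treats the implicit layer and the diffusion. Limitations are discussed in Section 4.

## 2 Preliminaries

Table 1 lists the recurring symbols.

**Table 1: Notation**

| Notation | Meaning |
|---|---|
| $m$, $a_e$ | Node weights and edge weights |
| $\Lambda$ | Logarithmic size of the graph |
| $\mathcal S_p$ | p-Dirichlet form |
| $L$, $G_t$ | Reweighted Laplacian and its resolvent |
| $\sigma_j$, $\tau_j$, $u_j$ | Two time scales and an auxiliary weight at level $j$ |
| $E_j$, $Q_j$, $P_j$ | Averaging, smooth, and nested smooth projections |
| $\psi_k$, $\widehat F_k$ | Basis vectors and coefficients of $F$ |

**Graphs, Signals and the p-Dirichlet Form.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $N\ge2$ nodes, node weights $m(x)>0$ and edge weights $a_e>0$. A signal $F$ maps $\mathcal V$ to a normed space of channels, whose norm is written $|\cdot|$. Orient each edge $e=xx'$ arbitrarily and put
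$$\nabla F(e)=a_e\big(F(x')-F(x)\big),\qquad \mathcal S_p(F)=\|\nabla F\|_p^p .$$
Norms, inner products and adjoints refer to the measure $m$ on nodes and to counting measure on edges. We set
$$\Lambda=\max\Big\{\Lambda_0,\ \log\frac{m(\mathcal V)}{\min m},\ \log\frac{\max a}{\min a}\Big\},$$
where $\Lambda_0$ is a sufficiently large absolute constant. Then $N\le e^\Lambda$. For an unweighted graph with degree measure or counting measure, $\Lambda=O(\log N)$.

**Implicit Layer and Non-Linear Diffusion.** For $p<\infty$, Euclidean channels and an input $Y$, we consider
$$F_t=\operatorname*{arg\,min}_F\ t\,\mathcal S_p(F)+\tfrac12\|F-Y\|_2^2 \tag{1}$$
and
$$\dot F_t\in-\partial\mathcal S_p(F_t),\qquad F_0=Y. \tag{2}$$
To recover the setting of [23], take $a_{ij}=\sqrt{w_{i,j}}$, $m(i)=d_{i,i}$ and $F(i)=\mathbf f_i/\sqrt{d_{i,i}}$. Then (1) is the pL-UFG implicit layer with the p-Laplacian regularizer, where $t=1/(2\mu)$ and $Y$ is the output of the framelet convolution.

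**Wavelets and Non-Linear Regularization.** In Euclidean domains, wavelet thresholding nearly solves the total variation problem [4], and there are exact equivalences with non-linear diffusion in special cases [24]. On doubling metric measure spaces, orthonormal wavelets of every Hölder exponent below one were constructed in [1, 14]. On general graphs there are spectral framelets [13], Haar bases built from trees [10, 22], and Fourier bases obtained by minimizing variation [19]. None of these comes with a two-sided description of $\mathcal S_p$. Variational eigenvalues [25] and non-linear spectral decompositions [3] are adapted to the energy, but they do not provide a fixed orthonormal basis.

**Routing and Reweighting.** The closest results for arbitrary graphs come from oblivious routing. Räcke [17] approximates all cuts by a tree with auxiliary nodes, and Englert and Räcke [8] obtain logarithmically competitive routings for $\ell_p$ norms. Electrical flows are localized [12, 20], and they give good routings after the edges are reweighted [11, 27]. Section 3.1 borrows localization, its proof by entropy, and reweighting from this line of work. It combines them with a change of density in the spirit of [18]. Section 3.2 starts from a variant of expander decomposition [15]. We also use the classical method of conjugating nearby projections [26].

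**Weighted Norms.** For a positive function $u$ on nodes or on edges, put
$$\|F\|_{r,u}=\|u^{2/r-1}F\|_r,\qquad 1\le r\le\infty.$$
Let $|T|$ be the entrywise absolute value of a matrix $T$. We use the Schur test in the form
$$|T|u\le\kappa v\ \text{ and }\ |T|^*v\le\kappa u\quad\Longrightarrow\quad\|TF\|_{r,v}\le\kappa\|F\|_{r,u}. \tag{3}$$
The hypotheses give the cases $r=\infty$ and $r=1$, and interpolation gives the others. Since $|TF|\le|T||F|$, the test holds for every channel space.

For an operator on scalar node signals, let $\|T\|_u$ be its operator norm for $\|\cdot\|_{1,u}$. This is the least $\kappa$ with $|T|^*u\le\kappa u$. Put
$$[T]_u=\max\{\|T\|_u,\|T^*\|_u\}.$$
Both norms are submultiplicative, and they agree on self-adjoint operators. By (3), $[T]_u$ bounds $T$ in every norm $\|\cdot\|_{r,u}$, including $\|\cdot\|_{2,u}=\|\cdot\|_2$.

For self-adjoint $A$, let $A^\sharp$ be the orthogonal projection onto its eigenspaces with eigenvalue above $1/2$. Constants in $O(\cdot)$ are absolute.

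**Lemma 1 (Rounding).** *Let $A$ be self-adjoint, with $\|A\|_u=O(1)$ and $\theta=\|A^2-A\|_u\le1/8$. Then $[A^\sharp-A]_u=O(\theta)$. Moreover, $A^\sharp=AX$ and $I-A^\sharp=X'(I-A)$ with $[X]_u,[X']_u=O(1)$.*

*Proof.* Since $(2A-I)^2=I+4(A^2-A)$, we have
$$A^\sharp=\tfrac12I+(A-\tfrac12I)\big(I+4(A^2-A)\big)^{-1/2}.$$
The binomial series gives $A^\sharp=A+(A^2-A)H$, where $H$ is a function of $A$ with $[H]_u=O(1)$. Take $X=I+(A-I)H$ and $X'=I+AH$. ∎

## 3 Theoretical Analysis of the p-Dirichlet Form

**Theorem 1 (Diagonalization).** *There is an absolute constant $C$ with the following property. For every graph as above and every $p\in[1,\infty]$, there is an orthonormal basis $\psi_1,\dots,\psi_N$ of $L^2(m)$, with $\psi_1$ constant, such that for $K=\Lambda^C$*
$$K^{-1}\|\nabla F\|_p\le\Big\|\big(\|\nabla\psi_k\|_p\,|\widehat F_k|\big)_k\Big\|_{\ell_p}\le K\|\nabla F\|_p \tag{4}$$
*and, for every $r\in[1,\infty]$,*
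$$K^{-1}\|F\|_r\le\Big\|\big(\|\psi_k\|_r\,|\widehat F_k|\big)_k\Big\|_{\ell_r}\le K\|F\|_r. \tag{5}$$
*These inequalities hold for all signals $F=\sum_k\widehat F_k\psi_k$ with values in any normed space.*

**Remark 1 (The Fourier basis fails).** On the $N$-cycle with counting measure, let $F$ be the indicator of a node. Then $\|\nabla F\|_p=2^{1/p}$, whereas in the Fourier basis the middle term of (4) has order $N^{2/p-1}$. The loss is polynomial for every $p\neq2$.

**Remark 2 (A logarithmic loss is necessary).** For $p=\infty$, duality and (4) show that the transportation cost space of the graph is $K^2$-isomorphic to $\ell_1^{N-1}$. On the square grid, every embedding of this space into $L_1$ has distortion $\Omega(\sqrt{\log N})$ [16]. So $K$ cannot be smaller than a fixed power of $\log N$ in Theorem 1.

The proof first reweights the edges so that a linear diffusion controls the p-energy. At each scale, the slow modes of this diffusion are approximated by indicators of disjoint cells. We smooth the resulting subspaces, make them exactly nested, and rotate a Haar system into each band between them.

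The theorem is invariant under rescaling $m$ and $a$, so we assume $m(\mathcal V)=1$ and $\max a=1$ in its proof. Fix
$$\rho=\Lambda^{41},\qquad R=\rho^6,\qquad\sigma_j=e^{7\Lambda}R^{-j},\qquad\tau_j=\rho\sigma_j.$$
Let $J$ be the first index with $\sigma_J\le e^{-7\Lambda}$. Then $J+2\le\Lambda$.

### 3.1 Reweighting the Graph

Let $\mathcal B$ be the compact convex set of edge vectors $b$ with $\|b\|_2\le1$ and $b_e\ge1/(2\sqrt{|\mathcal E|})$ for all $e$. For $b\in\mathcal B$, put
$$\nabla_b=b^{1-2/p}\nabla,\qquad L=\nabla_b^*\nabla_b,\qquad G_t=(I+tL)^{-1}.$$
The exponent is chosen so that
$$\|\nabla_bF\|_{p,b}=\|\nabla F\|_p. \tag{6}$$

The operator $L$ is a graph Laplacian with conductances $c_e=a_e^2b_e^{2-4/p}\in[e^{-4\Lambda}/4,\,4e^{2\Lambda}]$. Its norm is at most $2N\max c/\min m$. A unit vector of mean zero has oscillation at least one, so its energy along some path is at least $\min c/N$. Hence
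$$\text{the non-zero eigenvalues of }L\text{ lie in }[e^{-6\Lambda},e^{6\Lambda}]. \tag{7}$$

The resolvent $G_t$ is self-adjoint, has positive entries and fixes constants. The resolvent identity gives $sG_s\le tG_t$ entrywise for $s\le t$. If $u>0$ and $(I+TL)u\ge0$, then $(I+tL)u\ge(1-t/T)u$, and so
$$G_tu\le(1+2t/T)\,u\qquad(t\le T/2). \tag{8}$$

**Definition 1 (Admissible Weight).** A node function $u$ is *$\tau$-admissible* if $1\le u\le e^\Lambda$ and $(I+2\tau L)u\ge0$.

For $t\le\tau$, such a weight is also $t$-admissible, and $[G_t]_u\le2$ by (8). We write $\delta_y=\mathbf 1_y/m(y)$, and we will use the elementary inequality
$$(\alpha-\beta)(\log\alpha-\log\beta)\ge\frac{2(\alpha-\beta)^2}{\alpha+\beta}\qquad(\alpha,\beta>0). \tag{9}$$

**Lemma 2 (Localization).** *The matrix $|\nabla_bG_t|$ has $L^2$ operator norm at most $\sqrt{\Lambda/t}$.*

*Proof.* The function $g_y=G_t\delta_y$ is a probability density bounded by $e^\Lambda$. Its entropy $\langle g_y,\log g_y\rangle$ is non-negative, so
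$$t\langle Lg_y,\log g_y\rangle=\log g_y(y)-\langle g_y,\log g_y\rangle\le\Lambda.$$
For an edge vector $z$, (9) and Cauchy–Schwarz give
$$\big(|\nabla_bG_t|^*z\big)(y)^2=\Big(\sum_e|\nabla_bg_y(e)|\,z_e\Big)^2\le\frac{\Lambda}{2t}\sum_{e=xx'}z_e^2\big(g_y(x)+g_y(x')\big).$$
Multiply by $m(y)$ and sum over $y$, using $\sum_ym(y)g_y(x)=1$. ∎

**Proposition 1 (Reweighting).** *There exist $b\in\mathcal B$ and $\tau_j$-admissible weights $u_j$, $0\le j\le J$, such that $T_j=\sqrt{\sigma_j}\,\nabla_bG_{\sigma_j}^2$ satisfies*
$$|T_j|u_j\le2\rho\,b,\qquad|T_j|^*b\le2\rho\,u_j. \tag{10}$$

*Proof.* For $b\in\mathcal B$, define
$$\mathcal A=\sum_{j=0}^J\sqrt{\sigma_j}\,|\nabla_bG_{\sigma_j}|,\qquad v=\mathbf 1+\mathcal A^*b,\qquad u_j=G_{2\tau_j}v.$$
By Lemma 2, $\mathcal A$ has $L^2$ norm at most $\Lambda^{3/2}$. Thus $\|u_j\|_2\le\|v\|_2\le\Lambda^2$ and $1\le v\le\Lambda^2e^{\Lambda/2}\le e^\Lambda$. In particular, $u_j$ is $\tau_j$-admissible.

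The map
$$b\longmapsto\frac{\mathbf 1}{2\sqrt{|\mathcal E|}}+\frac1{2\Lambda^5}\,\mathcal A\sum_{j=0}^Ju_j$$
is continuous. Both summands are non-negative and have norm at most $1/2$, so it maps $\mathcal B$ to itself. Brouwer's theorem gives a fixed point, at which $\mathcal Au_j\le2\Lambda^5b$. Therefore
$$|T_j|u_j\le\mathcal AG_{\sigma_j}u_j\le4\Lambda^5b,\qquad|T_j|^*b\le G_{\sigma_j}v\le\frac{2\tau_j}{\sigma_j}u_j=2\rho u_j.\qquad∎$$

We fix this $b$ from now on. The set $\mathcal U_j=\{\mathbf 1,u_0,\dots,u_j\}$ consists of at most $\Lambda$ weights, all $\tau_j$-admissible.

For a given weight $u$, we write $X\approx X'$ if $\|X-X'\|_u=O(1/\Lambda)$. This relation survives multiplication on either side by an operator of norm $O(1)$. It need not survive taking adjoints, and we never use it in that way.

### 3.2 Cells at a Single Scale

**Lemma 3 (Cells).** *Let $\tau=\rho\sigma$, and let $\mathcal U$ be a set of at most $\Lambda$ weights that are $\tau$-admissible. There are disjoint non-empty subsets of $\mathcal V$, called cells, such that every $u\in\mathcal U$ varies by a factor at most $2$ on each cell. Moreover, the orthogonal projection $E$ onto the span of their indicators satisfies, for every $u\in\mathcal U$,*
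$$[E]_u\le2,\qquad G_\sigma E\approx E,\qquad EG_\tau\approx G_\tau.$$

The cells need not cover $\mathcal V$.

*Proof.* Put $\phi=\Lambda^{-5}$ and $\eta=\Lambda^{-10}$. The kernel $\gamma(x,x')=m(x)(G_\sigma)_{xx'}$ is symmetric and has row sums $m(x)$. Write
$$\gamma(\partial U)=\sum_{x\in U,\,x'\notin U}\gamma(x,x'),\qquad\operatorname{TV}(f)=\sum_{\{x,x'\}}\gamma(x,x')|f(x)-f(x')|.$$
If a measure $\nu$ satisfies $\nu(U)\le\alpha\,m(U)+\beta\,\gamma(\partial U)$ for all $U$, then integration over level sets gives
$$\sum_x\nu(x)f(x)\le\alpha\|f\|_1+\beta\operatorname{TV}(f)\qquad(f\ge0). \tag{11}$$

*Step 1: resolvent densities have small variation.* Fix $y$ and let $g=g_y=G_\tau\delta_y$. We have $(I-G_\sigma)g=\rho^{-1}G_\sigma(\delta_y-g)$, and $G_\sigma g\le2g$ by (8). Since $\log g\le\Lambda$ and $-g\log g\le1/e$,
$$\langle(I-G_\sigma)g,\log g\rangle\le\rho^{-1}(\Lambda+2/e)\le2\Lambda/\rho.$$
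By (9), Cauchy–Schwarz and $\|g\|_1=1$, we get
$$\operatorname{TV}(g)\le\sqrt{\Lambda/\rho}=\eta^2. \tag{12}$$

*Step 2: a partition.* Choose a partition $\mathcal P$ of $\mathcal V$ minimizing
$$\sum_{B\in\mathcal P}\Big(\tfrac12\gamma(\partial B)+\phi\,m(B)\log m(B)\Big).$$
Suppose $U\subset B$ and $m(U)\le m(B)/2$. Splitting $U$ off from $B$ lowers the entropy term by at least $\phi\,m(U)$. So the $\gamma$-weight between $U$ and $B\setminus U$ is at least $\phi\,m(U)$. Integrating over level sets, for any $f$ with median $f_B$ on $B$ we obtain
$$\sum_{x\in B}m(x)|f(x)-f_B|\le\phi^{-1}\sum_{\{x,x'\}\subset B}\gamma(x,x')|f(x)-f(x')|. \tag{13}$$
Let $\bar g$ equal $g_B$ on each part $B$. By (12) and (13),
$$\|g-\bar g\|_1\le\Lambda^{-15}. \tag{14}$$

Let $\nu_0(x)\le m(x)$ be the total $\gamma$-weight from $x$ to other parts. For any set $U$, compare $\mathcal P$ with the partition into $U$ and the sets $B\setminus U$. The entropy term increases by at most $\phi\Lambda m(U)$, and only pairs crossing $\partial U$ can become separated. Hence the pairs inside $U$ that $\mathcal P$ separates have total weight at most $\phi\Lambda m(U)+\gamma(\partial U)$. It follows that
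$$\nu_0(U)\le2\phi\Lambda\,m(U)+3\gamma(\partial U).$$
Together with (11), (12) and (14), this gives
$$\sum_Bg_B\,\nu_0(B)=O(\Lambda^{-4}). \tag{15}$$

*Step 3: the weights are nearly constant on most of each part.* Let $u\in\mathcal U$ and $h=\log u$. By (8), $G_\sigma u\le(1+1/\rho)u$. Multiply by $m/u$, sum over $U$, drop the terms with $x'\notin U$, and symmetrize. The result is
$$\sum_{x,x'\in U}\gamma(x,x')\big(\cosh(h(x)-h(x'))-1\big)\le m(U)/\rho+\gamma(\partial U).$$
Put $\nu_u(x)=\sum_{x'}\gamma(x,x')\min\{2,|h(x)-h(x')|\}$, so that $\nu_u\le2m$. Since $|z|\le\eta+(\cosh z-1)/(2\eta)$,
$$\nu_u(U)\le2\eta\,m(U)+\eta^{-1}\gamma(\partial U).$$
Thus $\sum_Bg_B\,\nu_u(B)=O(\eta)$ by (11), (12) and (14).

Let $Z_u$ consist of the nodes where $h$ differs by more than $1/3$ from its median on their part. Applying (13) to $h-h_B$ clipped to $[-1,1]$ gives $m(Z_u\cap B)\le3\phi^{-1}\nu_u(B)$. Set
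$$Z=\bigcup_{u\in\mathcal U}Z_u,\qquad d(B)=\nu_0(B)+m(Z\cap B).$$
Summing over the weights and adding (15), we obtain
$$\sum_Bg_B\,d(B)=O(\Lambda^{-4}). \tag{16}$$

*Step 4: the cells.* Call $B$ good if $d(B)\le\Lambda^{-2}m(B)$. The cells are the sets $\Omega=B\setminus Z$ with $B$ good. They are non-empty and do not depend on $y$. Each weight varies by a factor at most $e^{2/3}<2$ on a cell, so $[E]_u\le2$. Also
$$\gamma(\partial\Omega)\le d(B)\le2\Lambda^{-2}m(\Omega). \tag{17}$$

By (16), the integral of $\bar g$ outside the cells is $O(\Lambda^{-2})$. With (14), this puts $g$ within $L^1$ distance $O(\Lambda^{-2})$ of the range of $E$. Since $E$ is a contraction on $L^1$,
$$\epsilon:=\max_y\|(I-E)g_y\|_1=O(\Lambda^{-2}). \tag{18}$$

*Step 5: proof of $G_\sigma E\approx E$.* For a cell $\Omega$,
$$\|(I-G_\sigma)\mathbf 1_\Omega\|_{1,u}=\langle u\mathbf 1_\Omega,G_\sigma\mathbf 1_{\Omega^c}\rangle+\langle u\mathbf 1_{\Omega^c},G_\sigma\mathbf 1_\Omega\rangle.$$
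The first term is at most $4\Lambda^{-2}\|\mathbf 1_\Omega\|_{1,u}$ by (17). The second term minus the first equals $\langle G_\sigma u-u,\mathbf 1_\Omega\rangle$, which is at most $\rho^{-1}\|\mathbf 1_\Omega\|_{1,u}$. The norm $\|\cdot\|_{1,u}$ is additive over disjoint cells, so the claim follows.

*Step 6: proof of $EG_\tau\approx G_\tau$.* For $\alpha>0$, put
$$\Phi_\alpha(y)=\sum_{x:\,u(x)\ge\alpha}m(x)\,\big|((I-E)g_y)(x)\big|.$$
Note that $g_y(x')=g_{x'}(y)$. Hence, if $u(x)\ge\alpha$, the function $y\mapsto((I-E)g_y)(x)$ is a linear combination of functions $g_{x'}$ with $u(x')\ge\alpha/2$. It is therefore annihilated by $I+\tau L$ at every node of $\{u<\alpha/2\}$. The off-diagonal entries of $L$ are non-positive, so the triangle inequality gives $(I+\tau L)\Phi_\alpha\le0$ on that set.

Now consider $\Phi_\alpha-2\epsilon u/\alpha$. It is non-positive on $\{u\ge\alpha/2\}$ by (18). Elsewhere its image under $I+\tau L$ is non-positive, because $(I+\tau L)u\ge0$. It thus has no positive maximum, and $\Phi_\alpha\le2\epsilon u/\alpha$ everywhere.

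Summing over the $O(\Lambda)$ powers of two $\alpha\in[1,e^\Lambda]$ gives
$$\|(I-E)G_\tau\delta_y\|_{1,u}\le\sum_\alpha2\alpha\,\Phi_\alpha(y)=O(\Lambda\epsilon)\,u(y)=O(1/\Lambda)\,\|\delta_y\|_{1,u}.$$
The operator norm $\|\cdot\|_u$ is attained at a point mass, so the proof is complete. ∎

### 3.3 Smooth and Nested Projections

Indicators of cells are too rough to describe the p-energy. We next replace $E$ by a projection of the same rank that separates low and high frequencies to fifth order.

**Lemma 4 (Smoothing).** *In the setting of Lemma 3, there is an orthogonal projection $Q$ such that, for every $u\in\mathcal U$ and $s=1,\dots,5$,*

1. *$[Q]_u=O(1)$, $EQ\approx Q$ and $QE\approx E$;*
2. *$[(\sigma L)^sQ]_u=O(1)$;*
3. *$I-Q=X_s(\sigma L)^s$ with $[X_s]_u=O(\rho^5)$.*

*Proof.* Let $\chi(z)$ be the multiple of $\int_0^z\zeta^4(1-\zeta)^4\,d\zeta$ with $\chi(1)=1$. Then $z^5$ divides $\chi$, and $(1-z)^5$ divides $1-\chi$. Put
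$$S=\chi(G_\sigma),\qquad H=\chi(G_\tau),\qquad A=S\big(I-(I-H)(I-E)(I-H)\big)S.$$
These operators are self-adjoint and have norm $O(1)$. Lemma 3 gives $SE\approx E$ and $EH\approx H$. Consequently
$$A\approx S\big(E+H(I-E)\big)S\approx SE\big(I+H(I-E)\big)S\approx E\big(I+H(I-E)\big)S.$$
It follows that $EA\approx A$ and $AE\approx E$, and therefore $A^2\approx AEA\approx EA\approx A$. Take $Q=A^\sharp$. Lemma 1 gives item 1.

We have $Q=AX$, and $A$ has the left factor $G_\sigma^5$. Item 2 follows from $\sigma LG_\sigma=I-G_\sigma$.

For item 3, use $I-Q=X'(I-A)$ and
$$I-A=(I-S^2)+S(I-H)(I-E)S(I-H).$$
Each summand is an operator with $[\cdot]_u=O(1)$ multiplied on the right by $(I-G_t)^5$, where $t=\sigma$ or $t=\tau$. It remains to note that
$$(I-G_t)^5=(I-G_t)^{5-s}G_t^s\,(t/\sigma)^s(\sigma L)^s.\qquad∎$$

Apply Lemmas 3 and 4 with $(\sigma_j,\tau_j,\mathcal U_j)$ to obtain $E_j$ and $Q_j$. The ranges of the $Q_j$ are only approximately nested. The next result makes them exactly nested without accumulating a loss from level to level.

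**Proposition 2 (Multiresolution).** *There are orthogonal projections $P_0,\dots,P_J$ with increasing ranges, where $P_0$ projects onto the constants and $P_J=I$, such that for all $u\in\mathcal U_j$:*

*(a) $[P_j-Q_j]_u\le1/\Lambda$;*

*(b) $I-P_j=X_{j,s}(\sigma_jL)^s$ with $[X_{j,s}]_u\le\Lambda\rho^5$, for $s=1,\dots,5$;*

*(c) $[(\sigma_jL)^sP_j]_u\le\Lambda$, for $s=1,2$.*

*Proof.* By Lemma 4 and (7), the projection $I-Q_J$ has $L^2$ norm $O(\rho^5e^{-\Lambda})<1$. So $Q_J=I$, and $P_J=I$ satisfies (a)–(c). Proceeding downward, define
$$A_j=P_{j+1}Q_jP_{j+1},\qquad P_j=A_j^\sharp.$$
The ranges are nested by construction. Fix $u\in\mathcal U_j$ and assume (a)–(c) at all levels $i>j$. Since $u\in\mathcal U_i$, we have $[P_i]_u=O(1)$. By (b) with $s=5$ and Lemma 4,
$$[(I-P_i)Q_j]_u=O\big(\Lambda\rho^5R^{-5(i-j)}\big). \tag{19}$$

For (a), write
$$A_j-Q_j=-(I-P_{j+1})Q_j-P_{j+1}Q_j(I-P_{j+1}).$$
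By (19), both $[A_j-Q_j]_u$ and $[A_j^2-A_j]_u$ are $O(\Lambda\rho^5R^{-5})$. Lemma 1 applies and gives (a).

For (b), use $I-P_j=X'(I-A_j)$ and
$$I-A_j=P_{j+1}(I-Q_j)+(I+P_{j+1}Q_j)(I-P_{j+1}).$$
Since $\sigma_{j+1}=\sigma_j/R$, we obtain the factorization with
$$[X_{j,s}]_u=O(\rho^5+\Lambda\rho^5/R)\le\Lambda\rho^5.$$

For (c), Lemma 1 gives $P_j=P_{j+1}Q_jX$ with $[X]_u=O(1)$. By nestedness,
$$P_{j+1}Q_j=Q_j-\sum_{i=j+1}^{J-1}P_{i+1}(I-P_i)Q_j.$$
Using (c) at level $i+1$ together with (19), we find
$$[(\sigma_jL)^sP_j]_u=O\Big(1+\sum_{n\ge1}\Lambda R^{2(n+1)}\cdot\Lambda\rho^5R^{-5n}\Big)=O(1+\Lambda^2/\rho)\le\Lambda.$$
This closes the induction.

Finally, (b) gives $P_0\mathbf 1=\mathbf 1$. A unit vector $f$ of mean zero in the range of $P_0$ would satisfy $e^\Lambda\le\|\sigma_0Lf\|_2\le\Lambda$, by (7) and (c). Hence that range consists of the constants. ∎

By (a) and Lemma 4, for $u\in\mathcal U_j$,
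$$E_jP_j\approx P_j,\qquad P_jE_j\approx E_j. \tag{20}$$
Each of these two projections is therefore injective on the range of the other, so $\operatorname{rank}P_j=\operatorname{rank}E_j$.

### 3.4 Wavelets in a Frequency Band

From here on, $\lesssim$ and $\asymp$ denote inequality and equivalence up to a factor $\Lambda^{O(1)}$. For $0\le j<J$, put $\Pi_j=P_{j+1}-P_j$.

**Lemma 5 (Band Basis).** *The range of $\Pi_j$ has an orthonormal basis $\Psi_j$ such that*
$$\Big\|\sum_{\psi\in\Psi_j}z_\psi\psi\Big\|_{r,u}\asymp\Big\|\big(\|\psi\|_{r,u}|z_\psi|\big)_{\psi\in\Psi_j}\Big\|_{\ell_r} \tag{21}$$
*for all $u\in\mathcal U_j$, all $r\in[1,\infty]$ and all coefficients $z_\psi$ in a normed space.*

*Proof.* We first align the coarse cells with the fine ones. By (20) and nestedness,
$$(I-E_{j+1})E_j\approx(I-E_{j+1})P_{j+1}P_jE_j\approx0.$$
For a cell $\Omega$ of level $j$, let $\Omega'=\{E_{j+1}\mathbf 1_\Omega>1/2\}$. The sets $\Omega'$ are disjoint unions of cells of level $j+1$. Every such fine cell in $\Omega'$ meets $\Omega$, so $u$ varies by a factor at most $8$ on $\Omega'$. Pointwise, $|\mathbf 1_{\Omega'}-\mathbf 1_\Omega|\le2|(I-E_{j+1})\mathbf 1_\Omega|$. Therefore
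$$\|\mathbf 1_{\Omega'}-\mathbf 1_\Omega\|_{1,u}=O(1/\Lambda)\,\|\mathbf 1_\Omega\|_{1,u}, \tag{22}$$
and in particular $\Omega'$ is non-empty.

Let $E'$ be the orthogonal projection onto the span of the $\mathbf 1_{\Omega'}$, and let $\Delta=E_{j+1}-E'$. Then $\Delta$ is an orthogonal projection with $[\Delta]_u=O(1)$ and $\operatorname{rank}\Delta=\operatorname{rank}\Pi_j$.

Next we build a Haar basis of the range of $\Delta$. In each $\Omega'$, repeatedly split the collection of fine cells into two groups whose cardinalities differ by at most one. A split into sets $U,U'$ contributes the normalization of $\mathbf 1_U/m(U)-\mathbf 1_{U'}/m(U')$. As one further generation, add the normalized indicators of the fine cells that lie in no $\Omega'$.

This orthonormal basis has $O(\Lambda)$ generations, and the supports within a generation are disjoint. The projection onto one generation is an averaging operator, or a difference of two, over sets on which $u$ varies by a factor at most $8$. Its norm $[\cdot]_u$ is thus at most $16$. By (3) and the triangle inequality, the Haar basis satisfies (21).

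It remains to rotate this basis into the band. Since $\Delta\mathbf 1_\Omega=\Delta(\mathbf 1_\Omega-\mathbf 1_{\Omega'})$, (22) gives $\Delta E_j\approx0$. With (20),
$$\Delta P_j\approx\Delta E_jP_j\approx0,\qquad P_{j+1}\Delta=P_{j+1}E_{j+1}\Delta\approx\Delta.$$
So $\Theta=\Delta-\Delta\Pi_j\Delta\approx0$. The operator $\Theta$ is self-adjoint, and hence the binomial series shows that
$$W=\Pi_j\Delta(I-\Theta)^{-1/2}$$
has $[W]_u=O(1)$. From $\Delta\Theta=\Theta\Delta=\Theta$ we get $W^*W=\Delta$. As the ranks agree, $W$ maps the range of $\Delta$ isometrically onto the range of $\Pi_j$.

Let $\Psi_j$ be the image of the Haar basis under $W$. It does not depend on $u$ or $r$. Both $W$ and its inverse $W^*$ are bounded by $O(1)$ in $\|\cdot\|_{r,u}$, so (21) transfers to $\Psi_j$. ∎

### 3.5 Proof of Theorem 1

The constant $\mathbf 1$ and the families $\Psi_0,\dots,\Psi_{J-1}$ form an orthonormal basis. The projections $P_0,\Pi_0,\dots,\Pi_{J-1}$ sum to $I$. There are at most $\Lambda$ of them, and each is bounded by $O(1)$ on every $L^r$. Thus Lemma 5 with $u=\mathbf 1$ proves (5).

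For (4), fix $j<J$ and write $\sigma=\sigma_j$. By Proposition 2(c), $[(\sigma L)^s\Pi_j]_{u_j}\lesssim1$ for $s=0,1,2$. We have
$$\nabla_b\Pi_j=\sigma^{-1/2}\,T_j\,(I+\sigma L)^2\Pi_j.$$
Hence (3), (6) and (10) give
$$\|\nabla\Pi_jF\|_p\lesssim\sigma_j^{-1/2}\|\Pi_jF\|_{p,u_j}. \tag{23}$$

In the other direction, Proposition 2(b) gives $\Pi_j=\Pi_j(I-P_j)=\Pi_jX_{j,1}\sigma L$. Combining this with the identity $I=G_\sigma^2+(2I+\sigma L)\sigma LG_\sigma^2$, we get
$$\Pi_j=\Pi_j(X_{j,1}+2I+\sigma L)\,\sigma LG_\sigma^2=\sqrt\sigma\ \Pi_j(X_{j,1}+2I+\sigma L)\,T_j^*\,\nabla_b.$$
The factor $\Pi_j(X_{j,1}+2I+\sigma L)$ has $[\cdot]_{u_j}\lesssim1$, because $\Pi_jL=(L\Pi_j)^*$. By (3), (6) and (10) again,
$$\sigma_j^{-1/2}\|\Pi_jF\|_{p,u_j}\lesssim\|\nabla F\|_p. \tag{24}$$

Since $\nabla F=\sum_j\nabla\Pi_jF$ and $J\le\Lambda$, the estimates (23), (24) and (21) yield
$$\|\nabla F\|_p\asymp\Big\|\big(\sigma_j^{-1/2}\|\Pi_jF\|_{p,u_j}\big)_j\Big\|_{\ell_p}\asymp\big\|(\beta_k|\widehat F_k|)_k\big\|_{\ell_p}.$$
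Here $\beta_1=0$, and $\beta_k=\sigma_j^{-1/2}\|\psi_k\|_{p,u_j}$ for $\psi_k\in\Psi_j$. Taking $F=\psi_k$ shows that $\beta_k\asymp\|\nabla\psi_k\|_p$, which proves (4). No constant depends on $p$, $r$ or the channel space. ∎

### 3.6 Energy Behavior and the Non-Linear Spectrum

Let $p<\infty$. Define the frequency of $\psi_k$ as $\omega_k=\|\nabla\psi_k\|_p/\|\psi_k\|_p$, and order the basis so that $\omega_1\le\dots\le\omega_N$. The variational eigenvalues of the p-Laplacian [6, 25] are
$$\lambda_k^{(p)}=\inf_{\Sigma}\ \max_{f\in\Sigma}\ \mathcal S_p(f),$$
where $\Sigma$ ranges over the compact symmetric subsets of $\{\|f\|_p=1\}$ of Krasnoselskii genus at least $k$.

**Corollary 1 (Filters and Frequencies).**

1. *If $|\theta_k|\le1$ for all $k$, then $\|\nabla\sum_k\theta_k\widehat F_k\psi_k\|_p\le K^2\|\nabla F\|_p$.*
2. *Signals spanned by $\psi_1,\dots,\psi_k$ satisfy $\|\nabla F\|_p\le K^2\omega_k\|F\|_p$. Signals spanned by $\psi_k,\dots,\psi_N$ satisfy $\|\nabla F\|_p\ge K^{-2}\omega_k\|F\|_p$.*
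3. *For every $k$, $K^{-2}\omega_k\le(\lambda_k^{(p)})^{1/p}\le K^2\omega_k$.*

*Proof.* Items 1 and 2 follow directly from (4) and (5). The unit sphere of a $k$-dimensional subspace has genus $k$, and a set of genus at least $k$ meets every subspace of codimension $k-1$. So item 2 implies item 3. ∎

**Remark 3 (Low and high frequencies).** Item 2 supplies the property that non-linear eigenvectors lack. Combinations of low-frequency basis vectors have low frequency, and the same holds for high frequencies, up to the factor $K^2$.

### 3.7 Equivalence of Non-Linear Diffusion and Thresholding

Let $p<\infty$ and let the channels be Euclidean. Write $\bar Y$ for the mean of the input $Y$. Put $t_1=\infty$, and for $k\ge2$ with $\widehat Y_k\ne0$ define the *lifetime*
$$t_k=\frac{|\widehat Y_k|^{2-p}}{\mathcal S_p(\psi_k)}.$$
The thresholded signal is $Y^{(t)}=\sum_{k:\,t_k>t}\widehat Y_k\psi_k$.

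**Theorem 2 (Thresholding).** *Let $F_t$ be either the implicit layer (1) or the diffusion (2), and let $0<\varepsilon<1$. For every input $Y$,*
$$\|F_t-Y^{(t)}\|_2\le\varepsilon\|Y-\bar Y\|_2$$
*for all $t>0$ outside a set $\mathcal T$ with*
$$\int_{\mathcal T}\frac{dt}t\le\frac{32p}{\varepsilon^2}\log K+C_{p,\varepsilon},$$
*where $C_{p,\varepsilon}$ depends only on $p$ and $\varepsilon$.*

*Proof.* Both models commute with adding constants. Rescaling $Y$ rescales $t$ and all lifetimes by the same factor. So we may assume $\bar Y=0$ and $\|Y\|_2=1$.

We first show that both models satisfy
$$\int_0^\infty\mathcal S_p(F_t)\,dt\le\frac12,\qquad|\langle Y-F_t,Z\rangle|\le p\,t^{1/p}\|\nabla Z\|_p\quad\text{for all }Z. \tag{25}$$
Every $\xi\in\partial\mathcal S_p(F)$ obeys $\langle\xi,F\rangle=p\,\mathcal S_p(F)$ and $|\langle\xi,Z\rangle|\le p\,\mathcal S_p(F)^{1-1/p}\|\nabla Z\|_p$.

The flow (2) has a unique absolutely continuous solution [2], and $\frac{d}{dt}\frac12\|F_t\|_2^2=-p\,\mathcal S_p(F_t)$. This gives the first bound. Integrating the subgradient estimate and applying Hölder's inequality gives the second.

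For (1), the optimal value is concave in $t$, lies in $[0,1/2]$, and has derivative $\mathcal S_p(F_t)$ almost everywhere. This gives the first bound. The second follows from $Y-F_t\in t\,\partial\mathcal S_p(F_t)$ and $t\,\mathcal S_p(F_t)\le1/2$.

Now put $\theta=\varepsilon^2/(8p+8)$ and $M=(K/\theta)^p$. For a given $t$, split $Y=Y_{\rm lo}+Y_{\rm mid}+Y_{\rm hi}$ according to whether $t_k\ge Mt$, $\ t/M<t_k<Mt$, or $t_k\le t/M$. By (4),
$$t^{1/p}\|\nabla Y_{\rm lo}\|_p\le K\Big(\sum_{t_k\ge Mt}\frac t{t_k}|\widehat Y_k|^2\Big)^{1/p}\le\theta.$$
We also have $|\widehat Y_k|/\|\nabla\psi_k\|_p=t_k^{1/p}|\widehat Y_k|^{2-2/p}$. Hölder's inequality and (4) therefore give
$$|\langle Y_{\rm hi},Z\rangle|\le(t/M)^{1/p}K\|\nabla Z\|_p=\theta\,t^{1/p}\|\nabla Z\|_p.$$

Let $\mathcal T$ be the set of $t$ for which $t\,\mathcal S_p(F_t)>\theta^p$ or $\|Y_{\rm mid}\|_2>\varepsilon/4$. Since $\int_0^\infty\|Y_{\rm mid}\|_2^2\,dt/t=2\log M$, Markov's inequality and (25) give
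$$\int_{\mathcal T}\frac{dt}t\le\frac1{2\theta^p}+\frac{32p}{\varepsilon^2}\log\frac K\theta.$$

For $t\notin\mathcal T$, the signal $Z=F_t-Y_{\rm lo}$ has $t^{1/p}\|\nabla Z\|_p\le2\theta$. Hence
$$\|Z\|_2^2=\langle F_t-Y,Z\rangle+\langle Y_{\rm hi},Z\rangle+\langle Y_{\rm mid},Z\rangle\le2\theta(p+1)+\frac\varepsilon4\|Z\|_2.$$
As $2\theta(p+1)=\varepsilon^2/4$, this gives $\|Z\|_2\le3\varepsilon/4$. Finally, $\|Y^{(t)}-Y_{\rm lo}\|_2\le\|Y_{\rm mid}\|_2\le\varepsilon/4$. ∎

**Remark 4 (Size of the exceptional set).** On an unweighted graph, smoothing can take place over a range of times whose logarithmic length has order $\log N$. For fixed $p$ and $\varepsilon$, the exceptional set has logarithmic measure $O(\log\log N)$. The basis is chosen before the input and before the regularization strength.

**Corollary 2 (Over-smoothing).** *Let $\|Y-\bar Y\|_2=1$ and $0<\varepsilon<1$. There is $D\le\Lambda^{C'}$, with $C'$ depending only on $p$ and $\varepsilon$, such that the diffusion (2) satisfies, for every $t>0$,*
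$$\|Y^{(Dt)}-\bar Y\|_2-\varepsilon\le\|F_t-\bar Y\|_2\le\|Y^{(t/D)}-\bar Y\|_2+\varepsilon.$$

*Proof.* Let $\log D$ exceed the bound of Theorem 2 by one. Then each of the intervals $[t/D,t]$ and $[t,Dt]$ contains a time outside $\mathcal T$. Both $\|F_t-\bar Y\|_2$ and $\|Y^{(t)}-\bar Y\|_2$ are non-increasing in $t$, and the claim follows. ∎

**Remark 5 (The role of $p$).** For $p=2$, the lifetime of a component does not depend on its amplitude. For $p<2$, increasing the amplitude lengthens the lifetime, so a strong high-frequency component can outlive a weak low-frequency one. For $p>2$, increasing the amplitude shortens it. This is consistent with the preference for small $p$ and large $\mu$ on heterophilic data reported in [21, 23].

## 4 Limitations and Further Questions

Theorem 1 is an existence result. Its proof uses a Brouwer fixed point and an optimal partition, and we do not claim an efficient algorithm. We have not optimized the exponent $C$, which comes out at several hundred. The bounds are therefore asymptotic and do not predict performance on benchmarks.

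For weighted graphs, $\Lambda$ depends on the range of the weights, and it is natural to ask whether $\log N$ suffices. The basis depends on $p$, and we do not know whether this is necessary. Section 3.7 concerns the exact solutions of (1) and (2). It does not cover a finite number of solver iterations or the other penalties considered in [21].

## 5 Concluding Remarks

We have shown that on every graph the p-Dirichlet form is diagonal in an orthonormal basis, up to a power of the logarithmic size of the graph. Filtering, low-frequency subspaces, the min-max spectrum and over-smoothing times thus have linear coordinates for every $p$, as they do for $p=2$. In these coordinates, the p-Laplacian implicit layer and its diffusion act at most scales as thresholding rules. The main remaining problems are to find the optimal exponent and to compute the basis quickly enough to use it inside a network.
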